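# Robustness and Diversification in Sparse Mean Variance Portfolio Selection Under Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which uncertainty sets an investor who becomes more cautious never moves to a smaller portfolio. The investor minimizes variance plus a fixed cost for each asset held, subject to a worst-case return target over a convex set of variable radius. We prove that the fixed costs paid by sparse optimal portfolios are nondecreasing in the radius, for all nominal means and all costs, if and only if the set has the same proper coordinate projections as a multiple of the covariance ellipsoid. The characterization is quantitative. For a smooth set with distortion $\kappa$ from that ellipsoid, the largest fall in fixed costs, relative to variance, lies between $1-\kappa^{-2/9}$ and $1-\kappa^{-2/3}$ in every dimension, and the upper bound is sharp. For the ordinary $\ell_0$-penalty and an irreducible covariance matrix, no ellipsoid of another shape makes the number of assets monotone. Finally, the covariance ellipsoid produces at most $N$ supports as the radius varies, up to ties, whereas ellipsoids arbitrarily close to it can produce all $2^N-1$.

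**Keywords:** Mean-variance portfolio, robust optimization, sparsity, $\ell_0$-norm, comparative statics, solution path

**Mathematics Subject Classification (MSC 2020):** 90C17, 91G10, 90C31, 90C26, 52A20

## 1 Introduction

The mean-variance model of Markowitz [12] requires expected returns, which are hard to estimate. Robust portfolio selection replaces the estimate by a set of plausible values and protects the investor against the worst of them [8, 10, 15]. The modeler chooses both the shape of this set and its radius. A common shape is the ellipsoid defined by the covariance matrix, although diagonal ellipsoids and boxes are also widely used.

A larger radius is often expected to produce a more diversified portfolio. For convex models there are results in both directions. Equal weights become optimal under high ambiguity in [13], and a Wasserstein radius acts as a monotone control on the Euclidean norm of a long-only portfolio in [5]. In contrast, ambiguity that differs across assets [3], or that also affects correlations [14], can lead to concentration.

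With an $\ell_0$-penalty, the number of assets becomes an explicit decision. Akkaya, Yayla, Şen and Pınar [1] combine this penalty with the covariance ellipsoid, describe the local and global minimizers, and give a branch-and-bound method. In their backtest, the robust portfolios hold about three assets and the nominal ones about one [1, Section 6.1]. They do not study whether such an increase must occur.

The closest analytical result we know is that of Chen, Ahipaşaoğlu, Zhang and Yang [6, Proposition 4]. In a budget-constrained utility model with fixed costs, they give conditions under which the number of assets rises, falls or stays constant. Their analysis assumes equicorrelated returns and a spherical uncertainty set, replaces the norm by its square, and optimizes an equal-weight upper bound on the objective. Variable radii have also been studied for linear combinatorial problems [4].

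These works take the shape of the uncertainty set as given. In this paper, we ask which shapes guarantee that robustness diversifies. We answer this for exact global minimizers of the risk minimization model of [1], allowing an arbitrary positive definite covariance matrix, an arbitrary convex uncertainty set and, as in [6], asset-specific fixed costs. Our main results are the following.

- The fixed costs of sparse minimizers never fall with the radius if and only if all proper coordinate projections of the uncertainty set agree with those of a multiple of the covariance ellipsoid. We also bound the largest possible fall from above and below by the distortion of the set (Theorems 1 and 2).
- For equal costs and an irreducible covariance matrix, the covariance ellipsoid is the only ellipsoid, up to scale, for which the number of assets never falls (Theorem 3).
- For equal costs and ellipsoids of arbitrarily small distortion, every one of the $2^N-1$ supports can be uniquely optimal at some radius. In another such market, the number of assets falls $2^{N-2}$ times (Theorems 4 and 5).

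Section 2 introduces the model. Sections 3 and 4 treat general and equal costs, respectively. Section 5 studies the supports along the solution path, and Section 6 concludes.

## 2 Problem Definition and Notation

Let $N\ge2$ and $\mathbb I_N=\{1,\dots,N\}$. We write $x[i]$ for the entries of a vector, $\sigma(x)$ for its support, and $\|x\|_0=|\sigma(x)|$. For $\omega\subseteq\mathbb I_N$, the corresponding subvector and principal submatrix are $x_\omega$ and $D_\omega$, the indicator vector is $\mathbf 1^\omega$, and $K_\omega=\{x:\sigma(x)\subseteq\omega\}$. The coordinate vectors are $e_i$.

The covariance matrix $D$ is positive definite, and $\|x\|_D=\sqrt{x^\top Dx}$. We call $x$ a *unit* vector if $\|x\|_D=1$, and *sparse* if $0<\|x\|_0<N$.

Let $U\subset\mathbb R^N$ be compact and convex, with the origin in its interior. Symmetry is not required. Define

$$h(x)=\max_{u\in U}u^\top x,\qquad \partial h(x)=\{u\in U:u^\top x=h(x)\}.$$

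The set $U$ is *smooth* if each boundary point has exactly one supporting hyperplane. Ellipsoids are centered at the origin and correspond to $h=\|\cdot\|_\Sigma$ with $\Sigma\succ0$. The *covariance ellipsoid* is the case $\Sigma=D$.

The vector of mean excess returns over the risk-free asset ranges over $r-\gamma U$, where $r$ is the nominal estimate and $\gamma\ge0$ is the radius. Holding asset $i$ costs $\beta_i>0$, and $\beta(\omega)=\sum_{i\in\omega}\beta_i$. After rescaling the excess target return to one, the problem is

$$\min_{x\in\mathbb R^N}\ x^\top Dx+\beta(\sigma(x))\quad\text{s.t.}\quad r^\top x-\gamma h(x)\ge1. \tag{$\mathcal P_\gamma$}$$

We speak of *equal costs* when all $\beta_i$ equal one number $\beta$, so that the penalty is $\beta\|x\|_0$. Problem $(\mathcal P^1)$ of [1] is the case of equal costs and the covariance ellipsoid. There, the following condition is Assumption 2. We impose it only where stated.

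**Assumption 1.** Each asset alone can meet the target, that is, $(\mathcal P_\gamma)$ has a feasible point in $K_{\{i\}}$ for every $i$.

Assumption 1 holds for all small radii whenever $r$ has no zero entry.

Fix $r$ and the costs, and let $x_1,x_2$ be global minimizers at radii $0<\gamma_1<\gamma_2$. We call this pair a *reversal* if

$$\Delta:=\beta(\sigma(x_1))-\beta(\sigma(x_2))>0.$$

With equal costs, a reversal means that the more cautious investor holds fewer assets. Define

$$R=R(D,U):=\sup\frac{\Delta}{\|x_2\|_D^2},$$

where the supremum is over all $r$, all costs, and all reversals between sparse minimizers. We set $R=0$ if there are none.

We compare $R$ with a geometric quantity. For $x\neq0$, let $q(x)=h(x)/\|x\|_D$ be the uncertainty per unit of risk. Let $q^+$ and $q^-$ be its maximum and minimum over sparse vectors, which exist by compactness. The *distortion* of $U$ is

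$$\kappa:=q^+/q^-\ge1.$$

The restriction of $h$ to $K_\omega$ is the support function of the projection $\{u_\omega:u\in U\}$. Hence $\kappa=1$ if and only if, for some $c>0$,

$$\{u_\omega:u\in U\}=\{v:\|v\|_{(D_\omega)^{-1}}\le c\}\qquad\text{for all }\emptyset\ne\omega\subsetneq\mathbb I_N. \tag{1}$$

## 3 Analysis of $(\mathcal P_\gamma)$ with General Costs

We first reduce the problem to a comparison of supports. We then bound reversals from above, and finally construct reversals for every set that violates (1).

### 3.1 Minimizers on a Fixed Support

For nonempty $\omega$, define the robust Sharpe ratio

$$S_\omega(\gamma)=\max\{r^\top y-\gamma h(y):y\in K_\omega,\ \|y\|_D=1\}. \tag{2}$$

Put $V_\omega=S_\omega^{-2}$ if $S_\omega>0$, and $V_\omega=\infty$ otherwise. A support is *optimal* if it minimizes

$$\Phi_\gamma(\omega)=V_\omega(\gamma)+\beta(\omega).$$

The first two parts of the next lemma extend the support-wise description in [1, 15] to a general set $U$.

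**Lemma 1.**

(i) *If $V_\omega<\infty$, then (2) has a unique maximizer $y$, and $\Xi(\omega):=y/S_\omega$ is the unique feasible portfolio of least variance in $K_\omega$. Its variance is $V_\omega$. If $V_\omega=\infty$, then $K_\omega$ contains no feasible portfolio.*

(ii) *If $(\mathcal P_\gamma)$ is feasible, its global minimizers are the points $\Xi(\omega)$ with $\omega$ optimal, and each such point has support exactly $\omega$.*

(iii) *$V_\omega$ is a continuous function of $(D,r,\gamma)$ with values in $(0,\infty]$. Where it is finite, its derivative along a smooth perturbation of the data is*

$$\dot V_\omega=x^\top\dot Dx+2V_\omega\big(\dot\gamma\,h(x)-\dot r^\top x\big),\qquad x=\Xi(\omega). \tag{3}$$

*In particular, $\partial V_\omega/\partial\gamma=2q(x)/S_\omega^3$.*

*Proof.* For a unit vector $y$ and $t>0$, the point $ty$ is feasible exactly when $t(r^\top y-\gamma h(y))\ge1$. This gives (i), with uniqueness following from strict convexity of the variance on the convex feasible set.

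A feasible $x$ has objective at least $\Phi_\gamma(\sigma(x))$, with equality only if $x=\Xi(\sigma(x))$. The objective at $\Xi(\omega)$ is at most $\Phi_\gamma(\omega)$, with equality only if its support is $\omega$. This proves (ii).

For (iii), write $S_\omega$ as the maximum of $(r^\top x-\gamma h(x))/\|x\|_D$ over the Euclidean unit sphere of $K_\omega$. Continuity follows from compactness. By Danskin's theorem [7], a maximum over a compact set can be differentiated by holding the maximizer fixed, provided the maximizer is unique and the function and its parameter derivative are jointly continuous. At $x=\Xi(\omega)$ the numerator is $1$ and $\|x\|_D=1/S_\omega$, so

$$\dot S_\omega=S_\omega\big(\dot r^\top x-\dot\gamma h(x)\big)-\tfrac12S_\omega^3\,x^\top\dot Dx.$$

Multiplying by $-2S_\omega^{-3}$ gives (3). ∎

**Remark 1.** By continuity, a support that is not optimal in a feasible instance remains nonoptimal under small changes of the data and the costs.

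The next lemma makes a prescribed direction optimal by a choice of the nominal mean.

**Lemma 2.** *Let $y\in K_\omega$ be a unit vector, $u\in\partial h(y)$ and $a>0$. If $r_\omega=(\gamma u+aDy)_\omega$, then*

$$r^\top x-\gamma h(x)=a\,y^\top Dx-\gamma\big(h(x)-u^\top x\big)\qquad(x\in K_\omega). \tag{4}$$

*Consequently, $S_\omega(\gamma)=a$, and the maximizer in (2) is $y$.*

*Proof.* Identity (4) follows by substitution. For unit $x$, we have $y^\top Dx\le1$ and $h(x)\ge u^\top x$. Both are equalities at $x=y$. ∎

### 3.2 An Upper Bound on Reversals

A reversal is possible only if the abandoned portfolio carries more uncertainty per unit of risk than its replacement.

**Theorem 1.** *Every reversal, whether or not $x_1$ is sparse, satisfies $q(x_1)>q(x_2)$ and*

$$\Delta\le\|x_2\|_D^2\left(1-\Big(\frac{q(x_2)}{q(x_1)}\Big)^{2/3}\right).$$

*In particular, $R\le1-\kappa^{-2/3}<1$.*

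*Proof.* For $k=1,2$, put $y_k=x_k/\|x_k\|_D$, $q_k=q(x_k)$ and $s_k(\gamma)=r^\top y_k-\gamma q_k$. By Lemma 1, $s_k(\gamma_k)=1/\|x_k\|_D$. Thus $s_2>0$ on $[\gamma_1,\gamma_2]$. Define

$$g=s_2^{-2}-s_1^{-2}\qquad\text{on}\qquad J=\{\gamma\in[\gamma_1,\gamma_2]:s_1(\gamma)>0\}.$$

Comparing $x_1$ with the feasible point $y_2/s_2(\gamma_1)$ gives $g(\gamma_1)\ge\Delta$. If $\gamma_2\in J$, comparing $x_2$ with $y_1/s_1(\gamma_2)$ gives $g(\gamma_2)\le\Delta$. Otherwise, $g$ tends to $-\infty$ at the right end of $J$.

In both cases, $g$ attains its maximum at some $\gamma\in J$ other than the right end. At this point,

$$g(\gamma)\ge\Delta,\qquad g'(\gamma)=2q_2s_2(\gamma)^{-3}-2q_1s_1(\gamma)^{-3}\le0.$$

The second inequality says that $(s_2(\gamma)/s_1(\gamma))^3\ge q_2/q_1$. Therefore

$$0<\Delta\le s_2(\gamma)^{-2}\big(1-(q_2/q_1)^{2/3}\big).$$

This forces $q_1>q_2$, and the bound follows from $s_2(\gamma)\ge s_2(\gamma_2)=1/\|x_2\|_D$. ∎

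For the model of [1], we obtain the following.

**Proposition 1.** *Consider the covariance ellipsoid with equal costs. Any global minimizers at radii $0<\gamma_1<\gamma_2$ satisfy $\|x_1\|_0\le\|x_2\|_0$. For fixed $D$ and $r$, at most $N$ sets occur as the unique optimal support as $\gamma$ and $\beta$ vary.*

*Proof.* Here $q\equiv1$, so Theorem 1 excludes reversals. Moreover, $S_\omega=H_\omega-\gamma$, where $H_\omega=(r_\omega^\top(D_\omega)^{-1}r_\omega)^{1/2}$. A unique optimal support of size $k$ must therefore be the unique maximizer of $H_\omega$ among sets of size $k$. This condition involves neither $\gamma$ nor $\beta$. ∎

**Remark 2.** The monotonicity in Proposition 1 also follows from the closed form in [15] and the increasing-differences argument of Topkis [16]. The main work below is the converse.

### 3.3 Characterization of the Covariance Ellipsoid

We construct reversals by letting a portfolio compete with a single asset outside its support. For this, we must prevent subsets of its support from entering the competition. Call a unit vector $y$ *essential* if some $u\in\partial h(y)$ satisfies

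$$u^\top x<h(x)\qquad\text{whenever }\emptyset\ne\sigma(x)\subsetneq\sigma(y). \tag{5}$$

**Lemma 3.** *A unit vector $y$ is essential in each of the following cases: (a) $\|y\|_0=1$; (b) $U$ is smooth; (c) $y$ is sparse and $q(y)=q^-$.*

*Proof.* In case (a), condition (5) is vacuous. A vector $x$ as in (5) is not parallel to $y$, so equality would give two supporting hyperplanes at $u$. This proves (b).

In case (c), for $x\in K_{\sigma(y)}$ we have

$$q^-y^\top Dx\le q^-\|x\|_D\le h(x).$$

By the Hahn–Banach theorem, the left side extends to a linear form $u^\top x$ dominated by $h$ on $\mathbb R^N$. Thus $u\in U$ and $u^\top y=h(y)$. The first inequality is strict when $x$ is not parallel to $y$, which gives (5). ∎

**Proposition 2.** *Let $y$ and $z$ be sparse essential vectors.*

(i) *If their supports are disjoint and one is a singleton, then $q(z)/q(y)\ge(1-R)^{3/2}$.*

(ii) *In all cases, $q(z)/q(y)\ge(1-R)^{9/2}$.*

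*Proof.* For (i), we may assume $q(y)>q(z)$. Let $A=\sigma(y)$ and $B=\sigma(z)$, and let $u$ and $v$ satisfy (5) for $y$ and $z$. Fix

$$1<a<(q(y)/q(z))^{1/3},\qquad \Delta=1-a^{-2}.$$

For $\gamma_0>0$, define

$$r_A=(\gamma_0u+aDy)_A,\qquad r_B=(\gamma_0v+Dz)_B,$$

and set the other entries of $r$ to zero. Lemma 2 gives $S_A(\gamma_0)=a$ and $S_B(\gamma_0)=1$, with maximizers $y$ and $z$.

The unit vectors with support strictly contained in $A$ form a compact set, on which $h(x)-u^\top x$ is bounded away from zero. The same holds for $B$ and $v$. By (4), we can fix $\gamma_0$ so large that $S_\omega(\gamma_0)<0$ for every nonempty proper subset $\omega$ of $A$ or of $B$.

Assign cost $(2N+\Delta)/|A|$ to each asset of $A$, cost $2N/|B|$ to each asset of $B$, and cost $2N+2$ to every other asset. All costs are at least $2$, and

$$\Phi_{\gamma_0}(A)=\Phi_{\gamma_0}(B)=2N+1.$$

Since $A$ or $B$ is a singleton, every other support falls into one of three cases. It contains an asset outside $A\cup B$, or strictly contains that singleton, or is a proper subset of the other set. In the first two cases it costs at least $2N+2$, and in the third it is infeasible. Hence only $A$ and $B$ can be optimal near $\gamma_0$.

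By Lemma 1,

$$\frac{d}{d\gamma}\big(\Phi_\gamma(A)-\Phi_\gamma(B)\big)\Big|_{\gamma_0}=\frac{2q(y)}{a^3}-2q(z)>0.$$

Thus $A$ is optimal just below $\gamma_0$, and $B$ just above. This is a reversal of size $\Delta$ between sparse minimizers, and $V_B(\gamma)\to1$ as $\gamma\downarrow\gamma_0$. Therefore $R\ge1-a^{-2}$. Letting $a$ increase to its upper limit proves (i).

For (ii), choose $j\notin\sigma(y)$ and $l\notin\sigma(z)$, and write

$$\frac{q(z)}{q(y)}=\frac{q(e_j)}{q(y)}\cdot\frac{q(e_l)}{q(e_j)}\cdot\frac{q(z)}{q(e_l)}.$$

After normalizing $e_j$ and $e_l$, part (i) bounds each factor, except that the middle factor equals one if $j=l$. ∎

This suffices for smooth sets. If $U$ has corners, a maximizer of $q$ need not be essential. We show that a large gap between $q^+$ and the values at essential vectors also forces a reversal. The last step uses the single-price harmonic-sum argument familiar from item pricing [2].

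**Proposition 3.** *There is a sparse essential vector $z$ such that*

$$1-q(z)/q^+\le8(1+\ln N)R.$$

*Proof.* Let $y$ be a sparse unit vector with $q(y)=q^+$. Put $A=\sigma(y)$ and choose $u\in\partial h(y)$. On $K_A$ we have $u^\top x\le q^+\|x\|_D$, with equality at $y$. The equality case of the Cauchy–Schwarz inequality gives

$$u^\top x=q^+y^\top Dx\qquad(x\in K_A). \tag{6}$$

Let $C$ be the compact set of unit vectors $x\in K_A$ with $h(x)=u^\top x$. It contains $y$. Choose an inclusion-minimal support $B$ among the elements of $C$, and let $z$ maximize $y^\top Dx$ over $C\cap K_B$. By minimality, $\sigma(z)=B$ and $z$ is essential. By (6),

$$c:=y^\top Dz=q(z)/q^+\in(0,1].$$

We may assume $c<1$.

**Step 1: choice of the mean.** For $\gamma_1>0$, put $\gamma_2=\gamma_1+1/q^+$ and $r=\gamma_2u+Dz$. Lemma 2 gives $V_A(\gamma_2)=V_B(\gamma_2)=1$. At the smaller radius, (6) gives

$$r^\top x-\gamma_1h(x)=(y+z)^\top Dx-\gamma_1\big(h(x)-u^\top x\big)\qquad(x\in K_A).$$

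Sublinearity implies $h(y+z)=u^\top(y+z)$. Hence $S_A(\gamma_1)=\|y+z\|_D=\sqrt{2+2c}$. By compactness, as $\gamma_1\to\infty$,

$$S_B(\gamma_1)\to\max_{x\in C\cap K_B}(y+z)^\top Dx=1+c.$$

It follows that $V_B(\gamma_1)-V_A(\gamma_1)$ tends to $(1-c)/(2(1+c)^2)$. Since $c<1$, we can fix $\gamma_1$ such that

$$V_B(\gamma_1)-V_A(\gamma_1)\ge(1-c)/8. \tag{7}$$

**Step 2: choice of the costs.** Let $0<\varepsilon<1/N$ and $p>0$. Charge $\varepsilon$ for each asset in $B$, $p$ for each asset in $A\setminus B$, and $2$ for every other asset. At both radii, $\Phi(B)\le1+N\varepsilon<2$. All optimal supports therefore lie in $A$, so all minimizers are sparse.

At $\gamma_2$, every feasible portfolio in $K_A$ has variance at least one. A minimizer there thus has fixed costs at most $N\varepsilon$ and variance at most $1+N\varepsilon$. By the definition of $R$, every optimal support $\omega$ at $\gamma_1$ satisfies

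$$p\,|\omega\setminus B|\le\beta(\omega)\le R_\varepsilon:=N\varepsilon+(1+N\varepsilon)R. \tag{8}$$

**Step 3: variation of the price.** Let $\Psi(p)=\min_{\emptyset\neq\omega\subseteq A}\Phi_{\gamma_1}(\omega)$ for $p\ge0$. This function is continuous and piecewise linear, and its slope is $|\omega\setminus B|$ for an optimal $\omega$. By (8), the slope can be at least $k$ only when $p\le R_\varepsilon/k$. Integrating the slope gives

$$\Psi(\infty)-\Psi(0)\le\sum_{k=1}^N\frac{R_\varepsilon}{k}\le(1+\ln N)R_\varepsilon.$$

On the other hand, $\Psi(\infty)\ge V_B(\gamma_1)$ and $\Psi(0)\le V_A(\gamma_1)+N\varepsilon$. Combining these inequalities with (7) and letting $\varepsilon\to0$ completes the proof. ∎

We can now prove the main result.

**Theorem 2.** *For every $D\succ0$ and every compact convex $U$ with the origin in its interior,*

$$\frac{1-\kappa^{-1}}{13+8\ln N}\le R\le1-\kappa^{-2/3}.$$

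*If $U$ is smooth, then also $R\ge1-\kappa^{-2/9}$. In particular, reversals between sparse minimizers are impossible if and only if $U$ satisfies (1).*

*Proof.* The upper bound is Theorem 1. By Lemma 3(c), the value $q^-$ is attained at a sparse essential vector. If $U$ is smooth, so is $q^+$. Proposition 2(ii) then gives $\kappa^{-1}\ge(1-R)^{9/2}$, which is the bound for smooth sets.

For general $U$, take $z$ from Proposition 3. Proposition 2(ii) and Bernoulli's inequality give $1-q^-/q(z)\le\frac92R$. Since $1-st\le(1-s)+(1-t)$ for $s,t\in[0,1]$,

$$1-\frac1\kappa\le\Big(1-\frac{q(z)}{q^+}\Big)+\Big(1-\frac{q^-}{q(z)}\Big)\le(13+8\ln N)R.$$

Thus $R=0$ exactly when $\kappa=1$, which is equivalent to (1). ∎

**Remark 3.** The upper bound is attained in every dimension. If $D$ and $\Sigma$ are diagonal and $h=\|\cdot\|_\Sigma$, the extremes of $q$ occur at coordinate vectors. Proposition 2(i) then gives $R=1-\kappa^{-2/3}$.

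**Remark 4.** Monotonicity cannot determine $U$ itself. Let $P_i$ be the $D$-orthogonal projection onto $\{x:x[i]=0\}$, and take the norm $h(x)=\max_i\|P_ix\|_D$. Then $q\le1$, with equality exactly at sparse vectors, so $U$ is not a multiple of the covariance ellipsoid. In any reversal $x_2$ is sparse, and hence $q(x_2)\ge q(x_1)$. By Theorem 1, this set has no reversals of any kind.

## 4 Analysis of $(\mathcal P_\gamma)$ with Equal Costs

The constructions in Section 3.3 use unequal costs and may violate Assumption 1. For ellipsoids, both features can be removed when $D$ is *irreducible*, meaning that the graph of its nonzero off-diagonal entries is connected. We begin with an obstruction that applies to every $U$.

**Proposition 4.** *Let $y$ be a unit vector and $u\in\partial h(y)$, and suppose that $\sigma(D^{-1}u)\not\subseteq\sigma(y)$. Then there is a reversal with equal costs such that*

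$$\sigma(x_1)=\sigma(y)\cup\sigma(D^{-1}u),\qquad x_2=y.$$

*If $Dy$ has no zero entry, Assumption 1 can be required at both radii.*

*Proof.* Put $r=\gamma_2u+Dy$. For small $\gamma_2>0$, the vector $D^{-1}r=y+\gamma_2D^{-1}u$ has support $\sigma(y)\cup\sigma(D^{-1}u)$. If $Dy$ has no zero entry, a small $\gamma_2$ also ensures Assumption 1 on $[0,\gamma_2]$.

Without fixed costs, the unique minimizer at radius $0$ is a multiple of $D^{-1}r$. At radius $\gamma_2$ it is $y$, by Lemma 2. At either radius, $V_\omega=V_{\mathbb I_N}$ exactly when $\omega$ contains the support of that minimizer. For a sufficiently small common cost $\beta$, these two supports are therefore uniquely optimal at their respective radii. Remark 1 allows us to replace radius $0$ by a small $\gamma_1>0$. ∎

**Theorem 3.** *Let $D$ be irreducible and $h=\|\cdot\|_\Sigma$. The following are equivalent.*

(i) *$\Sigma$ is a multiple of $D$.*

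(ii) *For every $r$ and every common cost $\beta$, there is no reversal.*

(iii) *For every $r$ and every common cost $\beta$, there is no reversal at radii satisfying Assumption 1.*

*Proof.* Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii) and fix $i$. None of the linear forms $(Dy)[l]$ vanishes identically on the hyperplane $y[i]=0$. For $l\ne i$ this follows from $D[l,l]>0$, and for $l=i$ from irreducibility. Hence $Dy$ has no zero entry for a dense set of $y$ in the hyperplane.

Apply Proposition 4 to these vectors, after normalization, with $u=\Sigma y/\|y\|_\Sigma$. We obtain $(D^{-1}\Sigma y)[i]=0$, and by continuity this holds on the whole hyperplane. As $i$ was arbitrary, $D^{-1}\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Symmetry of $\Sigma$ gives $D[i,j](\lambda_i-\lambda_j)=0$ for all $i,j$. By irreducibility, all $\lambda_i$ are equal. ∎

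**Remark 5.** Proposition 4 covers the usual alternatives to the covariance ellipsoid. If $\Sigma$ is diagonal and column $j$ of $D^{-1}$ has no zero entry, taking $y$ proportional to $e_j$ gives a fall from $N$ assets to one. If $U$ is a box, then $\partial h(e_1)$ contains a segment parallel to $e_2$, along which $(D^{-1}u)[2]$ is not constant. Boxes therefore admit reversals with equal costs for every $D$.

**Remark 6.** Theorem 2 needs unequal costs, and Theorem 3 needs irreducibility. Take $N=2$, $D=\mathbf I$ and $\Sigma=\operatorname{diag}(1,4)$, so that $\kappa=2$. We claim that there is no reversal with equal costs.

Such a reversal would pass from $\{1,2\}$ to some $\{i\}$. As in the proof of Theorem 1, the function $V_{\{i\}}-V_{\{1,2\}}$ would be positive and have a nonpositive derivative at some radius. At that radius, let $S=S_{\{1,2\}}$, with maximizer $y$. Lemma 1 gives

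$$q(e_i)\le q(y)\,(S_{\{i\}}/S)^3<q(y).$$

This forces $i=1$ and $t:=y[2]^2>0$. Stationarity in (2) reads $r=Sy+\gamma\nabla h(y)$, which implies $S_{\{1\}}\le S\,|y[1]|$. Hence $1\le(1+3t)(1-t)^3\le(1-t^2)^3<1$, a contradiction.

Although equal costs can exclude reversals in a particular market, they do not improve the general upper bound.

**Proposition 5.** *Let $\kappa>1$ and $0<\theta<1-\kappa^{-2/3}$. For some $N$, there is an ellipsoidal instance with distortion $\kappa$ and equal costs that has a reversal between sparse minimizers with $\Delta>\theta\|x_2\|_D^2$. Assumption 1 holds at both radii.*

*Proof.* Choose $1<a<\kappa^{1/3}$ with $b:=1-a^{-2}>\theta$, and an integer $n>1/b$. Partition $N=2n+1$ assets into blocks $A$ and $B$ of sizes $n+1$ and $n$. For small $\varepsilon>0$, let $D$ be block diagonal, with the block of size $m$ equal to $\mathbf I-(1-\varepsilon)\mathbf 1\mathbf 1^\top/m$. Put

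$$\Sigma=\operatorname{diag}(\kappa^2D_A,D_B),\qquad r_A=a\sqrt{\varepsilon/(n+1)}\,\mathbf 1,\qquad r_B=\sqrt{\varepsilon/n}\,\mathbf 1.$$

The distortion is $\kappa$. At radius zero, $S_\omega^2=r_\omega^\top(D_\omega)^{-1}r_\omega$ is additive over the blocks. The complete blocks contribute $a^2$ and $1$, while a proper part of a block contributes $O(\varepsilon)$.

With $\beta=b$, both $A$ and $B$ have value $1+nb$. A support containing neither block has variance tending to infinity as $\varepsilon\to0$. The full support costs more than $1+nb$. Adding a nonempty proper part of one block to the other costs at least $b$ and saves $O(\varepsilon)$. For a fixed small $\varepsilon$, only $A$ and $B$ can therefore be optimal when $(\gamma,\beta)$ is near $(0,b)$.

Now

$$g(\gamma):=V_B-V_A=(1-\gamma)^{-2}-(a-\kappa\gamma)^{-2}$$

satisfies $g(0)=b$ and $g'(0)=2-2\kappa/a^3<0$. For small $\gamma_0>0$, take $\beta=g(\gamma_0)$. Then $A$ is optimal at $\gamma_0/2$, $B$ is optimal at $2\gamma_0$, and Assumption 1 holds. The ratio $\Delta/\|x_2\|_D^2$ tends to $b>\theta$ as $\gamma_0\to0$. ∎

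## 5 Supports Along the Solution Path

There are at most $2^N-1$ local minimizers in the model of [1], one for each nonempty support [1, Remark 7]. By Proposition 1, at most $N$ of these supports can become uniquely optimal as the radius varies. We show that an arbitrarily small distortion can make all of them uniquely optimal. Exponentially long paths are known for support vector machines [9] and the Lasso [11]. The constructions here instead perturb exact ties between supports.

Throughout this section, costs are equal and $U$ is the Euclidean ball, so $h=\|\cdot\|_2$. We write $w[i]=2^{i-1}$ and $w(\omega)=\sum_{i\in\omega}w[i]$. Distinct sets have distinct weights.

**Theorem 4.** *Let $\mu=1/(2N)$ and $\beta=4^N/\mu^2$, and consider the one-factor market*

$$D=\mathbf I+\varepsilon ww^\top,\qquad r=\mathbf 1+\varepsilon\mu w.$$

*For all sufficiently small $\varepsilon>0$, every nonempty $\omega\subseteq\mathbb I_N$ is the support of the unique global minimizer at the radius*

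$$\gamma_\omega=\sqrt{|\omega|}\,\Big(1-\frac{\mu}{w(\omega)}\Big).$$

*The distortion tends to one as $\varepsilon\to0$.*

*Proof.* Fix $\omega$ and put $k=|\omega|$. At $\varepsilon=0$, we have $S_\nu(\gamma_\omega)=\sqrt{|\nu|}-\gamma_\omega$. Since

$$\gamma_\omega^2\ge k(1-\mu)^2>k-1,$$

supports of size less than $k$ are infeasible. Each support $\nu$ of size $k$ has

$$\Xi(\nu)=t\,\mathbf 1^\nu,\qquad V_\nu=kt^2<\beta,\qquad\text{where } t=\frac{w(\omega)}{k\mu}.$$

Larger supports cost at least $\beta$ more, so the optimal supports are exactly those of size $k$. By Remark 1, only these can be optimal for small $\varepsilon$.

For such a support, (3) gives

$$\frac{dV_\nu}{d\varepsilon}\Big|_{0}=t^2w(\nu)^2-2kt^3\mu\,w(\nu)=t^2\Big[\big(w(\nu)-w(\omega)\big)^2-w(\omega)^2\Big].$$

The unique minimizer of this expression is $\nu=\omega$. Hence $\omega$ is uniquely optimal for all small $\varepsilon>0$. There are finitely many sets $\omega$, so one threshold for $\varepsilon$ serves them all. Finally, $\kappa\le(1+\varepsilon\|w\|_2^2)^{1/2}$. ∎

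Theorem 4 uses radii at which single assets are infeasible. The next construction satisfies Assumption 1 and has exponentially many reversals. Let $s(m)$ be the number of ones in the binary expansion of $m$.

**Theorem 5.** *Let $M=2^{N-1}-1$. There exist $D$ arbitrarily close to $\mathbf I$, a vector $r$, a common cost $\beta$, and radii $0<\gamma_0<\dots<\gamma_M$ satisfying Assumption 1, such that the unique global minimizer at $\gamma_m$ omits exactly the set of weight $m$. It holds $N-s(m)$ assets. In particular, the number of assets falls $2^{N-2}$ times along these radii.*

*Proof.* Write $x=(\xi,x[N])$ with $\xi\in\mathbb R^{N-1}$, and restrict $w$ to its first $N-1$ entries. We choose small positive parameters $\eta,\rho,\varepsilon$, in that order. Put $r=(-\eta w,1)$ and $t=r^\top x$, and define $D$ by

$$x^\top Dx=t^2-2\rho t\,\mathbf 1^\top\xi+\|\xi\|_2^2+\varepsilon\,(w^\top\xi-\rho Mt)^2.$$

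Set

$$\beta=\rho^2,\qquad \tau_m=m+\tfrac14,\qquad \gamma_m=\varepsilon\rho\tau_m/\eta.$$

As the three parameters tend to zero, $D\to\mathbf I$. We may thus assume $D\succeq\frac12\mathbf I$, $\rho<1$ and $\eta\|w\|_2<\frac12$. Every support omitting asset $N$ then has variance at least $1/(2\eta^2\|w\|_2^2)>2$.

First let $\varepsilon=0$, so that all the radii vanish and the active constraint is $t=1$. For $\nu\subseteq\mathbb I_{N-1}$, the portfolio $x=\Xi(\nu\cup\{N\})$ and its variance are

$$\xi=\rho\mathbf 1^\nu,\qquad x[N]=1+\eta\rho\,w(\nu),\qquad V=1-\rho^2|\nu|.$$

All supports containing $N$ therefore have the same value $1+\rho^2<2$. Only these can be optimal for small $\varepsilon$.

Fix $m$, and let $\ell=M-w(\nu)$ be the weight of the omitted set. With $N$ and $\eta$ fixed,

$$V\|x\|_2=1+\eta\rho(M-\ell)+O(\rho^2).$$

Both $D$ and $\gamma_m$ depend on $\varepsilon$. Formula (3) gives

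$$\frac{dV}{d\varepsilon}\Big|_0=\rho^2\ell^2+\frac{2\rho\tau_m}{\eta}V\|x\|_2=c_m+\rho^2\big[(\ell-\tau_m)^2+O(\rho)\big],$$

where $c_m$ does not depend on $\nu$. The square equals $1/16$ at $\ell=m$ and is at least $9/16$ at every other integer. Fix $\rho$ so small that $\ell=m$ uniquely minimizes the derivative for every $m$.

For small $\varepsilon>0$, the stated supports are then uniquely optimal. We may also require $\gamma_M<\eta=\min_i|r[i]|$, which gives Assumption 1. The number of assets falls from $\gamma_m$ to $\gamma_{m+1}$ exactly when $m$ is even, and there are $2^{N-2}$ such steps. ∎

## 6 Conclusion

We determined which convex uncertainty sets prevent the fixed costs of sparse optimal portfolios from falling as the radius grows. They are exactly the sets that agree with a multiple of the covariance ellipsoid on every proper subset of the assets. The largest fall is bounded on both sides by the distortion from that ellipsoid, independently of the dimension for smooth sets.

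For exact minimizers of the model in [1], the number of assets thus never decreases with the radius, in agreement with the backtest reported there. This property depends on the precise shape of the ellipsoid. An arbitrarily small distortion can cause exponentially many changes of support, although Theorem 1 keeps every fall in fixed costs small relative to variance.

Two refinements remain open. We do not know whether the factor $\ln N$ in Theorem 2 is necessary for sets with corners. With equal costs, Proposition 4 gives a necessary condition for monotonicity, but we have not classified general convex sets, or ellipsoids when $D$ is reducible.

## References

[1] D. Akkaya, E. C. Yayla, B. Şen and M. Ç. Pınar. Sparsity regularized and robust mean variance portfolio selection under ellipsoidal uncertainty. arXiv:2609.11749, 2026.

[2] M.-F. Balcan, A. Blum and Y. Mansour. Item pricing for revenue maximization. *ACM Conference on Electronic Commerce*, 2008.

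[3] P. Boyle, L. Garlappi, R. Uppal and T. Wang. Keynes meets Markowitz: The trade-off between familiarity and diversification. *Management Science* 58, 2012.

[4] A. Chassein and M. Goerigk. Variable-sized uncertainty and inverse problems in robust optimization. arXiv:1606.07380, 2016.

[5] Jiahao Chen. Wasserstein penalisation as an endogenous breadth constraint in penalised mean-variance portfolio selection. arXiv:2611.30046, 2026.

[6] Jingnan Chen, S. D. Ahipaşaoğlu, N. Zhang and Y. Yang. Robust and sparse portfolio selection: Quantitative insights and efficient algorithms. arXiv:2412.19462, 2024.

[7] J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, 1967.

[8] L. Garlappi, R. Uppal and T. Wang. Portfolio selection with parameter and model uncertainty: A multi-prior approach. *Review of Financial Studies* 20, 2007.

[9] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817, 2009.

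[10] D. Goldfarb and G. Iyengar. Robust portfolio selection problems. *Mathematics of Operations Research* 28, 2003.

[11] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *International Conference on Machine Learning*, 2012.

[12] H. Markowitz. Portfolio selection. *Journal of Finance* 7, 1952.

[13] G. Ch. Pflug, A. Pichler and D. Wozabal. The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance* 36, 2012.

[14] H. Pham, X. Wei and C. Zhou. Portfolio diversification and model uncertainty: A robust dynamic mean-variance approach. arXiv:1809.01464, 2018.

[15] M. Ç. Pınar. On robust mean-variance portfolios. *Optimization* 65, 2016.

[16] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.
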